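\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\def\rr{\mathbb{R}}
\def\ee{\mathbb{E}}
\def\av{\mathsf{E}}
\def\cE{\mathcal{E}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cC{\mathcal{C}}
\def\cD{\mathcal{D}}
\def\vone{\mathbf{1}}
\def\op{\mathrm{op}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}

\title{Scaling Laws of Feature Emergence from\\ Orbit Covariances and Leave-One-Out Covering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tian's account of grokking on a group of order $M$ rests on two claims about an energy function $\cE$: its local maxima are the irreducible representations, and those of dimension $d$ survive when only $n\gtrsim d^2M\log(M/\delta)$ products are observed. We give new proofs of both. The first becomes a few lines of real linear algebra about the covariance matrix of an orbit, with no Fourier transform, no Schur orthogonality and no separate treatment of complex representations. For the second, we show that the maxima move under sampling, which the original argument overlooks. We then prove, at the original sample size, that every family of maxima has a local maximum of the empirical energy close to it. The proof maximizes over one compact set and checks that a gradient step lands in its interior.
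\end{abstract}

\section{Introduction}
A small network trained on part of a group multiplication table can fit its training set long before it predicts the remaining entries. This delay is called \emph{grokking}~\cite{power}, and the features that end it are representations of the group~\cite{morwani,he}. Tian~\cite{tian} models an early stage of training as gradient ascent of each hidden node on an energy $\cE$. The main result of that work comes in two parts: a classification of the local maxima of $\cE$ (Theorem~2 there), and a scaling law for the number of samples that preserves them (Theorem~4 there).

In this work we prove both parts from the definitions, for every finite group (Thm.~\ref{thm:maxima} and Thm.~\ref{thm:samples}). No lemma of~\cite{tian} is used.

\textbf{Comparison with existing proofs.} The classification in~\cite{tian} splits the regular representation into complex blocks, computes two cases of Schur orthogonality, reduces to an optimization over block masses, and then returns to real weights. Hung and Kang~\cite{hk} recently classified the local maxima of a closely related function of one complex vector, using a singular value decomposition in each isotypic component. Our proof needs no decomposition: the Lagrange equations already say that two covariance matrices are the same multiple of a projection.

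The argument for the scaling law in~\cite{tian} concludes that the maxima stay where they are, and this is false (Sec.~\ref{sec:scaling}). We know of no earlier complete proof. Ours is not shorter than that argument, because it must control individual entries of the displaced maximum. It does this without tracking a trajectory and without coordinates on the manifold of maxima.

\textbf{Summary.}
\begin{itemize}
\item \underline{\emph{Features}}. A weight is a local maximum exactly when its two halves have equal length and lie in one nontrivial real irreducible subspace.
\item \underline{\emph{Scaling law}}. With $n\gtrsim d^2M\log(M/\delta)$ samples, the empirical energy has a local maximum on the full unit sphere near each family of features of dimension at most $d$.
\end{itemize}

\section{Problem formulation}
Let $H$ be a group of order $M\ge2$. We identify $\rr^M$ with functions on $H$, write $|\cdot|$ for the Euclidean norm, and set $(R_hf)(g)=f(h^{-1}g)$ and $(Pf)(g)=f(g^{-1})$. A subspace is \emph{invariant} if every $R_h$ preserves it, and \emph{irreducible} if it is minimal among nonzero invariant subspaces.

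A sample is a triple $t=(a,b,c)$ with $c=ab^{-1}$. Its input concatenates the one-hot vectors of $a$ and $b^{-1}$, and its label is $c$. A node with weight $w=[u;Pv]$ has preactivation $s=u(a)+v(b)$ and activation $\sigma(s)=s^2$. For a set $S$ of samples, with input matrix $X$ and centered one-hot label matrix $\tilde Y$, the energy of~\cite{tian} is
\begin{equation}\label{eq:energy}
\cE_S(w)=\tfrac12\big|\tilde Y^\top\sigma(Xw)\big|^2=\tfrac12|z_S(w)|^2,\qquad
z_S(w)_h=\sum_{t\in S:\,c=h}\Big(s_t^2-\frac1{|S|}\sum_{t'\in S}s_{t'}^2\Big).
\end{equation}
We write $\cE$ when $S$ is the whole table. Local maxima of energies are taken on the sphere $|w|=1$.

\section{Independent feature learning}
\subsection{The energy as an orbit covariance}
Put $\tilde R_h=R_h-\vone\vone^\top/M$. On the whole table $\sum_{t:\,c=h}s_t^2=|u|^2+|v|^2+2u^\top R_hv$, so centering leaves $z_h=2u^\top\tilde R_hv$. Since $\tilde R_h^\top=\tilde R_{h^{-1}}$,
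\begin{equation}\label{eq:cov}
\cE(w)=2M\,u^\top A_vu=2M\,v^\top A_uv,\qquad A_v:=\frac1M\sum_h(\tilde R_hv)(\tilde R_hv)^\top .
\end{equation}
The matrix $A_v$ is positive semidefinite, has range orthogonal to $\vone$, and has trace at most $|v|^2$, with equality if $v\perp\vone$. It commutes with every $R_h$, so \emph{its eigenspaces are invariant}.

\subsection{Local maxima of the energy function}\label{sec:maxima}
For a nontrivial real irreducible representation (\emph{irrep}) $\rho$, let $\cM_\rho$ be the set of $[u;Pv]$ such that $|u|^2=|v|^2=\frac12$ and $u,v$ lie in a common irreducible subspace isomorphic to $\rho$.

\begin{theorem}[Local maxima of $\cE$]\label{thm:maxima}
The local maxima of $\cE$ are exactly the points of the sets $\cM_\rho$. On $\cM_\rho$ the energy is $\cE_\rho^*=M/(2\dim\rho)$. Different sets $\cM_\rho$ are orthogonal to each other. Each is connected if $\dim\rho\ge2$, and consists of four points at mutual distance at least $\sqrt2$ if $\dim\rho=1$.
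\end{theorem}

\textbf{Relation to the original statement.} The weights $[u;\pm Pu]$ of~\cite{tian} are the case $v=\pm u$. A complex irrep of dimension $d_k$ gives $\dim\rho=d_k$ if it is of real type, and $\dim\rho=2d_k$ otherwise. Thm.~\ref{thm:maxima} makes three corrections. It includes the maxima with $v\ne\pm u$, such as a cosine and a sine of one frequency in modular addition. It covers quaternionic irreps. Its values are four times the stated $M/8d_k$ and $M/16d_k$, because the original proof drops the $2$ in the cross term of $(u_i+v_j)^2$.

\subsection{The scaling law}\label{sec:scaling}
\begin{theorem}[Samples that preserve the local maxima]\label{thm:samples}
There is an absolute constant $C$ with the following property. Let $\gamma,\delta\in(0,1)$, and let $S$ be a uniformly random set of $n\le M^2$ samples, where
\[
n\ \ge\ C\gamma^{-4}\,d^2M\log(M/\delta).
\]
With probability at least $1-\delta$, for every nontrivial $\rho$ with $\dim\rho\le d$ and every connected component $\cC$ of $\cM_\rho$, the energy $\cE_S$ has a local maximum $\hat w$ with $\dist(\hat w,\cC)\le\gamma$. Its energy is within a factor $1\pm\gamma$ of $(n/M^2)^2\cE_\rho^*$.
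\end{theorem}

Since $\dim\rho\le2d_k$, any fixed $\gamma$ gives the rate $d_k^2M\log(M/\delta)$ of~\cite{tian}.

\textbf{The maxima do move.} The tolerance $\gamma$ cannot be removed, even for $n=M^2-1$. Let $\chi:H\to\{\pm1\}$ be a nontrivial character and $u=v=\chi/\sqrt{2M}$, so that $s^2=(1+\chi(c))/M$. With probability $\frac12$ the missing triple $(a_0,b_0,c_0)$ has $\chi(c_0)=1$. We have $z_h=\chi(h)+O(1/M)$, and the sample mean $\bar z$ of $z_c$ is $O(1/M)$. Differentiating \eqref{eq:energy} gives
\[
\frac{\partial\cE_S}{\partial u(a)}=4u(a)\sum_{c:\ \chi(c)=1,\ (a,c^{-1}a,c)\in S}(z_c-\bar z).
\]
The sum is the same for all $a\ne a_0$, and loses a term $1+O(1/M)$ at $a_0$. For large $M$, this maximum of $\cE$ is therefore not even stationary for $\cE_S$. The argument in~\cite{tian} misses this because it treats $\cE_S$ as a quadratic form in the block masses, which omits terms proportional to their square roots.

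\section{Discussion}
\textbf{How the proof of the scaling law works.} Sampling noise is small at weights whose entries are bounded and whose averages over each sampled row, column and label are accurate. Accuracy on one row would follow from Bernstein's inequality if the weight were independent of that row. We therefore collect all weights that approximate gradient ascent can reach \emph{without looking at that row}. Ascent contracts everything except a low-rank part, so this set has only $e^{O(d\log M)}$ essentially different members, and a union bound handles them all. We then maximize over the intersection of these sets.

\textbf{Where $d^2$ enters.} After normalization, a feature has entries of size at most $\sqrt d$ and correlation $1/\sqrt d$ with the label. The sampling error is $\lambda\asymp\sqrt{M\log(M/\delta)/n}$ times the largest entry. The proof needs $\lambda\sqrt d\ll1/\sqrt d$, which is the stated sample size.

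\section{Related Works}
\textbf{Group features.} The energy and both claims are due to Tian~\cite{tian}. Fourier analysis shows that related objectives select single irreps in~\cite{morwani,marchetti}, and He et al.~\cite{he} prove convergence to one irrep with rank-one alignment when training on the whole table. The closest result to Thm.~\ref{thm:maxima} besides~\cite{tian} is that of Hung and Kang~\cite{hk}, in which a unit vector is a local maximum exactly when it generates an irreducible subspace. Averaging over an orbit and taking a trace is classical; see Barvinok~\cite{barvinok} for the real case. Reading Lagrange equations as eigenvector equations of a frame operator follows Benedetto and Fickus~\cite{bf}.

\textbf{Empirical landscapes.} Mei, Bai and Montanari~\cite{mbm} transfer nondegenerate critical points from population to sample, whereas our maxima are usually not isolated. We take leave-one-out control of gradient steps from Ma et al.~\cite{ma}. Covering a set by iterating a contraction plus a compact map comes from the theory of attractors~\cite{mp}. The bound \eqref{eq:cayley} below is a form of the Alon--Roichman theorem~\cite{ar}.

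\section{Conclusion, Limitations, and Future Work}
Orbit covariances identify the features, and a leave-one-out covering shows that they survive sampling.

\textbf{Limitations.} As in the original claims, the activation is quadratic and the results concern the landscape. Thm.~\ref{thm:samples} does not exclude other local maxima of $\cE_S$, nor show that training from a random start finds $\hat w$. We have not optimized the dependence on $\gamma$.

\appendix
\section{Local maxima of the energy function (Sec.~\ref{sec:maxima})}
Write $\Pi_U$ for the orthogonal projection onto $U$. It commutes with every $R_h$ when $U$ is invariant.

\begin{proof}[Proof of Thm.~\ref{thm:maxima}]
\textbf{A local maximum gives a projection.} The nonzero homogeneous polynomial $\cE\ge0$ cannot vanish on an open part of the sphere, so $\cE>0$ at a local maximum. By \eqref{eq:cov}, the Lagrange equations are $A_vu=\mu u$ and $A_uv=\mu v$, with $\mu|u|^2=\mu|v|^2=\cE/2M$. Hence $\mu>0$, $|u|^2=|v|^2=\frac12$ and $u,v\perp\vone$. Eigenspaces are invariant, so $A_v=\mu I$ on the span of the orbit of $u$, which is the range of $A_u$. Thus $A_vA_u=\mu A_u$, and likewise $A_uA_v=\mu A_v$. These products are transposes of each other. Therefore $A_u=A_v=\mu\Pi_U$ for an invariant subspace $U\perp\vone$ containing $u$ and $v$.

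\textbf{$U$ is irreducible.} Otherwise split it orthogonally into nonzero invariant subspaces $U_1,U_2$, and put $m_j=|\Pi_{U_j}u|^2=|\Pi_{U_j}v|^2=\mu\dim U_j$. Let $B=\sum_j\sqrt{1+\tau_j}\,\Pi_{U_j}$, with $\tau\ne0$ small and $\sum_jm_j\tau_j=0$. Then $[Bu;PBv]$ is on the sphere and $A_{Bv}=\mu B^2$. Its energy is $2M\mu\sum_jm_j(1+\tau_j)^2=\cE+2M\mu\sum_jm_j\tau_j^2>\cE$, a contradiction.

\textbf{Converse.} Let $u,v$ have squared norm $\frac12$ and lie in an irreducible $U\perp\vone$ of dimension $d$. The range of $A_v$ lies in $U$ and its eigenspaces are invariant, so $A_v=\Pi_U/2d$ and $\cE=M/2d$. For $v'$ near $v$, the top eigenspace $W$ of $A_{v'}$ is not orthogonal to $U$. Then $\Pi_UW$ is a nonzero invariant subspace of $U$, so $\dim W\ge d$. By the trace bound, the top eigenvalue is at most $|v'|^2/d$. Nearby on the sphere we get $\cE\le2M|u'|^2|v'|^2/d\le M/2d$.

\textbf{Components.} Non-isomorphic irreducible subspaces are orthogonal, since projection between them is equivariant. Take $\rho$ orthogonal on $\rr^d$. Evaluating at the identity shows that the equivariant maps $\rr^d\to\rr^M$ are the maps $\zeta\mapsto(g\mapsto\zeta^\top\rho(g)\alpha)$ with $\alpha\in\rr^d$. So $\cM_\rho$ is a continuous image of three unit spheres of $\rr^d$, and is connected if $d\ge2$. If $d=1$, its points are $[\pm\rho;\pm\rho]/\sqrt{2M}$.
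\end{proof}

Let $\cH$ be the sum of all irreducible subspaces isomorphic to a nontrivial $\rho$ of dimension $d$. The same trace bound gives the stability estimate needed later.

\begin{lemma}[Near-maximizers]\label{lem:stable}
For unit $u,v\in\cH$ we have $d\,u^\top A_vu\le1$. If $d\,u^\top A_vu\ge1-\epsilon$ with $\epsilon<\frac12$, then some irreducible $U\subset\cH$ has $|\Pi_Uu|^2,|\Pi_Uv|^2\ge1-2\epsilon$.
\end{lemma}
\begin{proof}
Each eigenspace of $A_v$ with positive eigenvalue is invariant and lies in $\cH$, so its dimension is a multiple of $d$. Since $\tr A_v=1$, the first claim follows. In the second case the top eigenspace $U$ has dimension exactly $d$, and all other eigenvalues are at most $\epsilon/d$. Hence $|\Pi_Uv|^2=\tr(\Pi_UA_v)\ge1-\epsilon$ and $1-\epsilon\le|\Pi_Uu|^2+\epsilon$.
\end{proof}

\section{The scaling law (Sec.~\ref{sec:scaling})}
\subsection{Setup}
Fix $\rho$ and $\cC$. We may take $d=\dim\rho$. Put
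\[
p=n/M^2,\quad D=pM,\quad L=\log(M/\delta),\quad\lambda=C_0\sqrt{L/D},\quad\kappa=\sqrt{3d},\quad K=4\kappa,
\]
where $C_0\ge1$ is the absolute constant of Lemma~\ref{lem:conc}. We choose a small absolute step size $\eta$, and then take $\epsilon$ to be a small multiple of $\gamma^2$. For $C$ large, the hypothesis gives $\lambda K^2\le c_0\epsilon$ with $c_0$ as small as we like. Constants in $O(\cdot)$ and $\lesssim$ do not depend on these choices; $C_\eta$ denotes constants depending only on $\eta$.

\textbf{Sampling.} Until the last step, keep each triple independently with probability $p$, with indicator $\xi_t$. Regard $a,b,c$ as \emph{vertices} in three copies of $H$. Each vertex $i$ lies in $M$ triples, along which each of the other two entries runs through $H$ once. Let $\av$ average over all triples and $\av_i$ over those containing $i$, and set
\[
\Delta[\phi]=\frac1n\sum_t(\xi_t-p)\phi(t),\qquad\Delta_i[\phi]=\frac1D\sum_{t\ni i}(\xi_t-p)\phi(t),\qquad\hat\av=\av+\Delta .
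\]
Thus $\hat\av[\phi]=\frac1n\sum_{t\in S}\phi(t)$, and $\Delta$ is the average of $\Delta_i$ over any one copy of $H$.

\textbf{A cubic objective.} Add a label variable $y$, and view $x=(u,v,y)$ as a function on the vertices. Inside averages, $u,v,y$ stand for $u(a),v(b),y(c)$. Norms are $\|\cdot\|=|\cdot|/\sqrt M$, and inner products, gradients and Hessians refer to this normalization. Define
\[
\hat F(x)=\tfrac\kappa2\big(\hat\av[ys^2]-\hat\av[y]\,\hat\av[s^2]\big).
\]
Define $F$ by using $\av$ in place of $\hat\av$, and $\hat F_i$ by using $\hat\av-\Delta_i/M$. The latter does not depend on any $\xi_t$ with $t\ni i$. Put $N=\hat F-F$ and $N_i=\hat F_i-F$. All of these are cubic forms, so their Hessians are linear in $x$, and a bound on the Hessian at a bounded $x$ also bounds the gradient and value there.

\textbf{The population term.} Let $L_f=\frac1M\sum_hf(h)R_h$ and $f*g=L_fg$, and let $f^\circ$ be $f$ minus its mean. Any two entries of a uniform triple are independent, so
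\[
F=\kappa\langle u^\circ,y^\circ*v^\circ\rangle,\qquad\nabla F=\kappa\big(y^\circ*v^\circ,\ Py^\circ*u^\circ,\ u^\circ*Pv^\circ\big).
\]
We use two textbook facts~\cite[\S\S2.6, 6.2, 13.2]{serre}. First, $\cH$ and $\cH^\perp$ are $P$-invariant two-sided ideals for $*$. Second, $\cH$ is a sum of $k\in\{d,d/2,d/4\}$ copies of $\rho$. Split $x=x^\parallel+x^\perp$ along $\cH$ and $\cH^\perp$, and define the seminorm $|x|_*=\kappa\max_{f\in\{u,v,y\}}\|L_{f^\perp}\|_\op$. Then $F(x)=F(x^\parallel)+F(x^\perp)$, and
\begin{equation}\label{eq:pop}
\|\nabla F(x)\|_\infty\le\tfrac\kappa2\|x\|^2,\quad|\nabla F(x)|_*\le|x|_*^2,\quad\|\nabla^2F(x^\perp)\|_\op\le2|x|_*,\quad\|\nabla^2F(x^\parallel)\|_\op\lesssim\|x\| .
\end{equation}
These follow, in order, from Cauchy--Schwarz, from $L_{f*g}=L_fL_g$, from the definition of $|\cdot|_*$, and from Lemma~\ref{lem:stable} in the form $\|f*g\|\le\|f\|\|g\|/\sqrt d$ for $f,g\in\cH$.

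\textbf{The region.} Let $w(x)=\sqrt{3/(2M)}\,[u;Pv]$ and
\[
\cD=\big\{x:\ \tfrac12\le\|x\|^2\le2,\ \ \|x\|_\infty\le K,\ \ |x|_*\le\epsilon,\ \ \dist(w(x),\cC)\le\tfrac12\big\}.
\]
Fix $x_0=(u,v,y)$ with $w(x_0)\in\cC$ and $y=\kappa\,u*Pv$. By Thm.~\ref{thm:maxima} its three parts have squared norm $\frac13$, and $F(x_0)=\frac13$. For an irreducible $U\subset\cH$ the diagonal of $\Pi_U$ is constant, equal to $d/M$, so $\|f\|_\infty\le\sqrt d\|f\|$ on $U$. Also $\|y\|_\infty\le\kappa/3$ and $x_0^\perp=0$. Hence $x_0\in\cD$. Call $x\in\cD$ \emph{tame} if
\begin{equation}\label{eq:tame}
|\Delta_i[m]|\le\epsilon K^{j-2}\quad\text{for every vertex $i$ and every monomial $m$ of degree $j\le2$ in $u,v,y$.}
\end{equation}

\subsection{Sampling noise}
\paragraph{Tools.} We use the following standard inequalities.

(i) \emph{Matrix Bernstein}~\cite[Lemmas 3.4 and 6.7, with dilation]{tropp}. Let $X_l$ be independent centered $M\times M$ matrices of norm at most $1$, with $\sum\ee X_lX_l^\top$ and $\sum\ee X_l^\top X_l$ of norm at most $D$. Then $\ee\exp(\theta\|\sum X_l\|_\op)\le2Me^{\theta^2D}$ for $0\le\theta\le1$.

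(ii) \emph{Symmetrization and contraction}~\cite[Lemma 6.3 and Theorem 4.12]{lt}. For independent bounded processes $W_l(\alpha)$, independent random signs $\omega_l$ and $\theta>0$,
\[
\ee\exp\Big(\tfrac\theta4\sup_\alpha\Big|\sum_l\big(|W_l(\alpha)|-\ee|W_l(\alpha)|\big)\Big|\Big)\le\ee\exp\Big(\theta\sup_\alpha\Big|\sum_l\omega_lW_l(\alpha)\Big|\Big).
\]

(iii) \emph{Scalar Bernstein}. A sum of independent centered variables bounded by $B$, of total variance $V$, is $O(\sqrt{V\ell}+B\ell)$ with probability at least $1-2e^{-\ell}$.

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-\delta M^{-7}$, for all functions $f,g,y$ and all vertices $i$,
\begin{align}
|\Delta[f(a)g(b)y(c)]|&\le\lambda\|f\|\|g\|\|y\|_\infty,\quad\text{and likewise with $a,b,c$ permuted},\label{eq:tri}\\
\|\Delta_i[R_c]\|_\op&\le\lambda.\label{eq:cayley}
\end{align}
\end{lemma}
\begin{proof}
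Take $\theta=\sqrt{L/D}\le1$. Then \eqref{eq:cayley} follows from (i) and Markov's inequality. For \eqref{eq:tri}, let $X_c=\sum_{t\ni c}(\xi_t-p)e_ae_b^\top$. These are independent weighted permutation matrices, and the $\omega_cX_c$ satisfy the hypotheses of (i). We must show that $\Gamma=\sup_{|f|=|g|=1}\sum_c|f^\top X_cg|$ is at most $\lambda D$. For fixed unit $f,g$, Cauchy--Schwarz gives $\sum_c\ee|f^\top X_cg|\le\sqrt{Mp}=\sqrt D$. By (ii) and then (i),
\[
\ee e^{\theta(\Gamma-\sqrt D)/4}\le\ee e^{\theta\|\sum_c\omega_cX_c\|_\op}\le2Me^L .
\]
For $C_0$ large, Markov's inequality gives $\Gamma\le C_0\sqrt{DL}=\lambda D$ with the required probability. The permuted bounds have the same proof.
\end{proof}

Applying \eqref{eq:cayley} to $\vone$, and \eqref{eq:tri} with one factor the indicator of $i$ and the bounded factor equal to $1$, gives
\begin{equation}\label{eq:line}
|\Delta_i[1]|\le\lambda,\qquad|\Delta_i[\phi]|\le\lambda\Big(\sum_{t\ni i}\phi(t)^2\Big)^{1/2}.
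\end{equation}

\begin{lemma}[Noise at a tame point]\label{lem:noise}
On the event of Lemma~\ref{lem:conc}, at every tame $x$ and for every $i$:
\begin{center}
\begin{tabular}{ll}
(a) $\|\nabla^2N\|_\op,\ \|\nabla^2N_i\|_\op\lesssim\epsilon$;\qquad\qquad&(b) $\|\nabla N\|_\infty\lesssim\epsilon\kappa$;\\[3pt]
(c) $|\nabla N|_*\lesssim\lambda\kappa^2$;&(d) $\|\nabla N-\nabla N_i\|\lesssim\epsilon\kappa/\sqrt M$.
\end{tabular}
\end{center}
\end{lemma}
\begin{proof}
Write $N=\frac\kappa2(\Delta[ys^2]-Z)$ with $Z=\Delta[y]\hat\av[s^2]+\av[y]\Delta[s^2]$. By \eqref{eq:tri} and $|\Delta_i[1]|\le\lambda$, the linear form $\Delta[y]$ and the quadratic form $\Delta[s^2]$ have norm $O(\lambda)$. So $\nabla Z$ and $\nabla^2Z$ have norm $O(\lambda)$ on $\cD$.

(a) The second derivative of $\Delta[ys^2]$ along a unit direction $(u',v',y')$ is $\Delta[2ys'^2+4y'ss']$, where $s'=u'+v'$. The terms $yu'v'$, $y'uv'$, $y'vu'$, $y'(uu')$ and $y'(vv')$ contribute $O(\lambda K)$ by \eqref{eq:tri}. The term $yu'^2$ gives $\frac1M\sum_au'(a)^2\Delta_a[y]=O(\epsilon/K)$ by \eqref{eq:tame}, and so does $yv'^2$. Multiplying by $\kappa$ proves the bound for $N$. The functional $\Delta-\Delta_i/M$ also obeys \eqref{eq:tri}, as we see by setting one factor to zero at $i$. At any vertex other than $i$ it omits at most one triple, which changes the local averages of $1$ and $y$ by at most $K/D\le\lambda$. At $i$ these averages vanish. So the same proof applies to $N_i$.

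(b) Let $\hat\av_i=\av_i+\Delta_i$. The entry of $\nabla\hat F$ at $i$ is $\kappa(\hat\av_i[ys]-\hat\av[y]\hat\av_i[s])$ in the first two copies, and $\frac\kappa2(\hat\av_i[s^2]-\hat\av_i[1]\hat\av[s^2])$ in the third. Removing the hats changes each by $O(\epsilon\kappa)$, by \eqref{eq:tame} and $|\Delta[y]\av_i[s]|\lesssim\lambda K$.

(c) We have $\|L_{f^\perp}\|_\op\le\|L_f\|_\op=\sup\langle f,\chi\rangle$, over $\chi(h)=\alpha^\top R_h\alpha'$ with $|\alpha|=|\alpha'|=1$. Note that $\|\chi\|_\infty\le1$. It suffices to show that the derivative of $\Delta[ys^2]$ along $\chi$, placed in any one of the three slots, is $O(\lambda)$. In the $u$ slot it is $2\Delta[(\chi u)y]+2\Delta[\chi vy]$, which \eqref{eq:tri} bounds; the $v$ slot is the same. In the $y$ slot it is $\Delta[\chi(2uv+u^2+v^2)]$. Here \eqref{eq:tri} bounds the first term, and $\Delta[\chi u^2]=\frac1M\sum_au(a)^2\Delta_a[\chi(c)]=O(\lambda)$ by \eqref{eq:cayley}. The same holds for $v^2$.

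(d) We have
\[
N-N_i=\frac\kappa{2M}\Big(\Delta_i[ys^2]-\Delta_i[y]\,\hat\av[s^2]-(\hat\av-\Delta_i/M)[y]\,\Delta_i[s^2]\Big).
\]
The derivative along $x'$ of each $\Delta_i[\cdot]$ here is a bounded number of terms $\Delta_i[x'(l)m]$, where $l$ is one of $a,b,c$ and $m$ has degree at most $2$. If $l$ is in the copy of $i$, the term is at most $\epsilon|x'(i)|$ by \eqref{eq:tame}. Otherwise it is at most $\lambda K^2|x'|$ by \eqref{eq:line}. The values $\Delta_i[y]$ and $\Delta_i[s^2]$ are $O(\epsilon)$. The two remaining factors are $O(1)$, with derivatives $O(\|x'\|)$. So the whole derivative is $O(\epsilon\kappa|x'|/M)=O(\epsilon\kappa\|x'\|/\sqrt M)$.
\end{proof}

\subsection{Leave-one-out covering}
Let $\Phi_i(x)=(1-\eta\|x\|^2)x+\eta\nabla\hat F_i(x)$, a gradient step on $\hat F_i-\|x\|^4/4$. Put $\beta=K/\sqrt M$ and $\Omega_i^0=\cD$, and define
\[
\Omega_i^{\tau+1}=\{x_0\}\cup\big\{x'\in\cD:\ \|x'-\Phi_i(x)\|\le\beta\text{ for some }x\in\Omega_i^\tau\text{ with }\|\nabla^2N_i(x)\|_\op\le\tfrac1{10}\big\}.
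\]
By induction these sets are compact and decrease with $\tau$. Let $\Omega_i=\Omega_i^T$, where $T=\lceil3\eta^{-1}\log M\rceil$. It does not depend on any $\xi_t$ with $t\ni i$.

\begin{lemma}[Few reachable points]\label{lem:cover}
For every sample, $\Omega_i$ is a union of at most $e^{C_\eta d\log M}$ sets of diameter at most $7\beta/\eta$.
\end{lemma}
\begin{proof}
\textbf{Splitting a set.} Let $Q\subset\cD$ have diameter at most $r$. We split it into $e^{O(d)}$ pieces, on each of which $\|x\|^2$ and $\nabla F(x^\parallel)$ vary by at most $r/100$. For $\|x\|^2$, $300$ intervals suffice. For the gradient, embed $\cH$ in the $d\times d$ matrices by $f\mapsto\frac{\sqrt k}M\sum_hf(h)\rho(h)$. This is an isometry for the Frobenius norm, because $\|f\|=\|L_f\|_F$ and $L_f$ consists of $k$ copies of $\frac1M\sum_hf(h)\rho(h)$. It sends $\kappa f*g$ to $\kappa/\sqrt k\le\sqrt{12}$ times the product of the images, a matrix of nuclear norm $O(\|f\|\|g\|)$. So on $Q$ each part of $\nabla F(x^\parallel)$ stays in a nuclear-norm ball of radius $O(r)$.

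That ball is covered by $e^{O(d)}$ sets of Frobenius diameter $r/200$. Indeed, keeping the top $j$ singular values costs $O(r/\sqrt j)$. Take $j$ to be a large constant, and round the factors of the $j$ rank-one terms to nets in $\rr^d$.

\textbf{Each piece contracts.} Let $x,x'$ lie in one piece, both with $\|\nabla^2N_i\|_\op\le\frac1{10}$. Then
\[
\Phi_i(x)-\Phi_i(x')=(1-\eta\|x\|^2)(x-x')-\eta(\|x\|^2-\|x'\|^2)x'+\eta\big(\nabla\hat F_i(x)-\nabla\hat F_i(x')\big).
\]
Write $\nabla\hat F_i(x)=\nabla F(x^\parallel)+\nabla F(x^\perp)+\nabla N_i(x)$. By \eqref{eq:pop} and linearity of Hessians, the difference has norm at most
\[
r\Big(1-\frac\eta2+\eta\Big(\frac{\sqrt2}{100}+\frac1{100}+2\epsilon+\frac1{10}\Big)\Big)\le\Big(1-\frac\eta3\Big)r.
\]
So $\Omega_i^\tau$ is a union of $e^{O(d\tau)}$ sets of diameter at most $r_\tau$, where $r_0=3$ and $r_{\tau+1}=(1-\eta/3)r_\tau+2\beta$. Finally $r_T\le3/M+6\beta/\eta\le7\beta/\eta$.
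\end{proof}

\begin{lemma}[Reachable points are tame]\label{lem:tame}
With probability at least $1-2\delta M^{-7}$, the event of Lemma~\ref{lem:conc} holds and every point of $\Omega=\bigcap_i\Omega_i$ is tame.
\end{lemma}
\begin{proof}
We show that $|\Delta_i[m]|\le C_\eta\lambda K^j$ on $\Omega_i$, which implies \eqref{eq:tame} for small $c_0$. Each factor $x(i)$ comes out of $\Delta_i$ at a cost of $K$, and the case $j=0$ is \eqref{eq:line}. So assume $j\in\{1,2\}$ and that $m$ involves only the other two copies.

Condition on all $\xi_t$ with $t\not\ni i$, and pick one point $\bar x$ in each set of Lemma~\ref{lem:cover}. At $\bar x$ we have $|m|\le K^j$ and $\av_i[m^2]\le2K^{2j-2}$. Apply (iii) with $\ell=C_\eta dL$, large enough for a union bound over $i$, $m$ and $\bar x$. With probability at least $1-\delta M^{-7}$, all of them satisfy
\[
|\Delta_i[m(\bar x)]|\lesssim K^{j-1}\sqrt{\ell/D}+K^j\ell/D\le C_\eta(\lambda K^j+\lambda^2K^{j+2})\le2C_\eta\lambda K^j.
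\]
Every $x\in\Omega_i$ has $|x-\bar x|\le7K/\eta$ for some $\bar x$. By \eqref{eq:line}, $|\Delta_i[m(x)-m(\bar x)]|\lesssim\lambda K^{j-1}|x-\bar x|\le C_\eta\lambda K^j$.
\end{proof}

\subsection{Finding the local maximum}
\begin{proof}[Proof of Thm.~\ref{thm:samples}]
Work on the event of Lemma~\ref{lem:tame}. Let $\hat x=(u,v,y)$ maximize $G(x)=\hat F(x)-\|x\|^4/4$ over the compact set $\Omega$, which contains $x_0$.

\textbf{$\hat x$ is close to $\cC$.} On $\Omega$, both $N(x)$ and $F(x^\perp)$ are $O(\epsilon)$, by Lemma~\ref{lem:noise}(a) and \eqref{eq:pop}. Since $G(\hat x)\ge G(x_0)=\frac1{12}+O(\epsilon)$, the two ends of the chain
\[
F(\hat x^\parallel)\le\kappa\|u^\parallel*Pv^\parallel\|\,\|y^\parallel\|\le\sqrt3\,\|u^\parallel\|\|v^\parallel\|\|y^\parallel\|\le\frac{\|\hat x^\parallel\|^3}3\le\frac{\|\hat x\|^3}3\le\frac1{12}+\frac{\|\hat x\|^4}4
\]
differ by $O(\epsilon)$. So each step is tight to $O(\epsilon)$. The last gap is $(r-1)^2(3r^2+2r+1)/12$ with $r=\|\hat x\|$, whence $\|\hat x\|=1+O(\sqrt\epsilon)$. The fourth step gives $\|\hat x^\perp\|=O(\sqrt\epsilon)$. The third, which is AM--GM, shows that each part has norm $1/\sqrt3+O(\sqrt\epsilon)$. The second and Lemma~\ref{lem:stable} then give $\dist(w(\hat x),\cM_\rho)=O(\sqrt\epsilon)$. Other components are at least $\sqrt2$ from $\cC$, so $\dist(w(\hat x),\cC)=O(\sqrt\epsilon)$. Also $\hat F(\hat x)=\frac13+O(\sqrt\epsilon)$.

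\textbf{A gradient step lands in the interior of $\Omega$.} Let $x'=\hat x+\eta\nabla G(\hat x)$. By \eqref{eq:pop} and Lemma~\ref{lem:noise}(a), $\nabla^2\hat F$ is $O(1)$ on $\Omega$, so $\|x'-\hat x\|=O(\eta)$. Thus $x'$ strictly satisfies the first and last conditions of $\cD$. For the other two, \eqref{eq:pop} and Lemma~\ref{lem:noise}(b,c) give
\[
\|x'\|_\infty\le(1-\tfrac\eta2)K+\eta\kappa(1+O(\epsilon))<K,\qquad|x'|_*\le(1-\tfrac\eta2)\epsilon+\eta\big(\epsilon^2+O(\lambda\kappa^2)\big)<\epsilon.
\]
By Lemma~\ref{lem:noise}(a,d), for every $i$ we have $\|\nabla^2N_i(\hat x)\|_\op\le\frac1{10}$ and $\|x'-\Phi_i(\hat x)\|<\beta$. So a neighborhood of $x'$ lies in $\Omega_i^{T+1}\subset\Omega_i$ for every $i$.

\textbf{$\hat x$ is a local maximum of $G$.} The Hessian of $\hat F$ is $O(1)$ at $\hat x$ and at $x'$, hence on the segment between them. Therefore $G(x')\ge G(\hat x)+\eta(1-O(\eta))\|\nabla G(\hat x)\|^2$. Maximality forces $\nabla G(\hat x)=0$, so $\hat x=x'$ is interior to $\Omega$.

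\textbf{Back to the energy.} Condition on $|S|=n$, which makes $S$ uniform. This event has probability at least $1/(M^2+1)$, as $n$ is a mode of $|S|$. There are at most $4M$ components, so the total failure probability is at most $4M(M^2+1)\cdot2\delta M^{-7}\le\delta$. By \eqref{eq:energy} we now have
\[
\hat F(u,v,y)=\frac\kappa{2n}\,y^\top z_S([u;Pv]).
\]
Let $w_1=[u;Pv]$ be the weight at $\hat x$. Stationarity in $y$ makes $y$ a positive multiple of $z_S(w_1)$, which is thus nonzero. For $w$ near $w_1$ with $|w|=|w_1|$, the label variable $|y|\,z_S(w)/|z_S(w)|$ is near $y$ and has the same norm. Local maximality of $G$ gives $|z_S(w)|\le|z_S(w_1)|$. By homogeneity, $\hat w=w_1/|w_1|$ is a local maximum of $\cE_S$ on the unit sphere, and it lies within $O(\sqrt\epsilon)$ of $\cC$. Finally,
\[
|z_S(\hat w)|=\frac{2n\hat F(\hat x)}{\kappa|y|\,|w_1|^2}=(1+O(\sqrt\epsilon))\,p\sqrt{M/d},
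\]
so $\cE_S(\hat w)=(1+O(\sqrt\epsilon))\,p^2\cE_\rho^*$. Both errors are at most $\gamma$ by the choice of $\epsilon$.
\end{proof}

\end{document}
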